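# Lazy Online Learning with k Score Vectors – Exact Dynamic Regret Exponents on Polytopes, Balls and Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy mirror descent chooses its action as a function of one weighted sum of past gradients, called the score. We determine how well methods with $k$ scores can track a moving optimum under sub-Gaussian gradient noise. The scalar weights must be independent of the loss feedback, but the map from scores to actions is arbitrary. Let $T$ be the horizon and $V$ a known bound, at least a constant, on the path length of the minimizers. For fixed $k$ and each feasible set below, the minimax dynamic regret is $V^{1-\alpha}T^{\alpha}$ up to polylogarithmic factors. On polytopes and Euclidean balls $\alpha=1/(2-2^{-k})$, whereas on the spectrahedron $\alpha=3/(5-2\cdot4^{-k})$. On the spectrahedron, even $T^{o(1)}$ scores cannot beat the exponent $3/5$. Truncated cones in $\mathbb R^3$ realize every limiting exponent in $[3/5,2/3)$. The matching method keeps the cumulative constraint violation within the same bound.

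## I. Introduction

In online learning [2], a decision-maker repeatedly picks a point of a convex set before seeing the loss that it will be charged. In resource allocation the best point drifts with prices and demand, and gradients are measured with error. A suitable benchmark is then the sequence of per-round minimizers.

Tampubolon and Boche [1] proposed the generalized online mirror saddle-point method (GOMSP) for this setting. It adds noisy gradients to a score vector and passes the score through a mirror map. Their motivating non-Euclidean maps are those of the simplex and of the spectrahedron, the set of positive semidefinite matrices of trace at most one. They state a dynamic regret bound of order $(1+V)\sqrt T$.

That bound does not hold, because the score never forgets (Section VI). The natural repairs are to discount the score, to use windows or restarts, or to keep several scores with different memories. We ask how far these repairs can go. The answer differs between the simplex and the spectrahedron.

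**Our Contribution.** We consider all methods that act on $k$ scalar-weighted gradient sums, with weights independent of the loss feedback. For fixed $k$ we find the following exponents $\alpha$ of the minimax regret $V^{1-\alpha}T^\alpha$.

| Feasible set | $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|
| Polytopes; smooth bodies of positive curvature | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
| Spectrahedra | $2/3$ | $8/13$ | $32/53$ | $3/5$ |
| Truncated cone over the $\ell_q$ disc, $1<q\le2$ | $2/3$ | $\frac{4q}{7q-1}$ | see (2) | $\frac{q+1}{2q+1}$ |

The lower bounds use linear losses and Gaussian noise, and they lose only a polynomial in $k\ln T$. The upper bounds cover convex Lipschitz losses, time-varying constraints and sub-Gaussian noise, with $T$ and $V$ known.

**Relation to Prior Works.** Without time-varying constraints, projected gradient descent attains the optimal order $\sqrt{VT}$ [2], [3]. Its state is a nonlinear function of the gradients. Results for lazy methods concern particular update rules.

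| References | Methods covered | Dynamic regret |
|---|---|---|
| [4] | Monotone odd maps of the unweighted sum, on an interval | $\Omega(T)$ with $V\le2$ |
| [5] | A normalized discounted sum, on an interval | $O(T^{2/3}V^{1/3})$ |
| [6] | A sum pruned by normal vectors, hence nonlinear | $O(\sqrt{VT})$ |
| [7], [8] | Specific partially lazy or restarted families | Lower bounds within each family |
| This paper | Any $k$ weightings and any map | Matching exponents, depending on the set |

Lu and Hazan [9] obtain near-optimal tracking guarantees from $O(\log\log T)$ base learners, whose states need not be gradient sums. Supantha and Sinha [10] give square-root bounds on dynamic regret and violation without our restriction on the state. We know of no published lower bound for arbitrary weights and maps, nor of a separation between feasible sets of the kind above.

Several tools are borrowed.

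- The grid of time scales for polytopes is that of learning with few switches or batches [11], [12].
- Our regularizers are comparator-adaptive in the sense of [13], and stacking such learners over time scales is related to [14].
- The exponential multiplier comes from [15].
- The determinant argument in Lemma 11 is familiar from row sampling [16].

**Basic Notions and Notations.** Norms are Euclidean unless marked. The set $\mathcal X\subset\mathbb R^D$ is compact and convex, with diameter $D_{\mathcal X}>0$. The letters $C,c$ denote positive constants that depend only on $\mathcal X$ and may change between occurrences. The length of a path $(z_t)$ is $\sum_t\|z_{t+1}-z_t\|$. A vector $v$ is *normal* to $\mathcal X$ at $x$ if $\langle v,x'-x\rangle\le0$ for all $x'\in\mathcal X$. We assume $T\ge2$.

## II. Problem Formulation

### A. Online Learning with Time-Varying Constraints

An instance consists of losses $f_t$ and constraints $g_t^r$ for $t\in[T]$, fixed in advance. The sets $\mathcal Q_t=\{x\in\mathcal X:g^r_t(x)\le0\ \forall r\}$ are nonempty. As in [1], violations are measured through a function $h$, for example $[\cdot]_+$. Put $c_t=\sum_rh\circ g_t^r$.

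**Assumption 1.** The functions $f_t$ and $c_t$ are convex, and the subgradients $\nabla f_t,\nabla c_t$ supplied to the learner have norm at most $1$. Moreover $c_t\ge0$, and $c_t=0$ on $\mathcal Q_t$.

### B. Noisy First-order Feedback

After playing $X_t$, the learner receives the values $h(g^r_t(X_t))$ and their subgradients. It also receives $\hat v_t=\nabla f_t(X_t)+\xi_{t+1}$.

**Assumption 2.** Conditionally on the past, $\xi_{t+1}$ has mean zero and $\mathbb E\exp\|\xi_{t+1}\|^2\le2$.

Independent $\mathcal N(0,I/(4D))$ noise satisfies this assumption.

### C. Score-Based Methods

**Definition 1.** A *$k$-score method* plays $X_t=\Phi_t(Y_t^1,\dots,Y_t^k)\in\mathcal X$, where
$$Y_t^j=\sum_{\tau<t}w^j_{t,\tau}\Big(\hat v_\tau+\sum_r\Lambda^r_\tau\nabla(h\circ g^r_\tau)(X_\tau)\Big).$$
The real weights $w^j_{t,\tau}$, the multipliers $\Lambda^r_\tau$ and the measurable maps $\Phi_t$ are arbitrary. They may depend on $\mathcal X,T,V$, on a private random seed and on the constraint values observed so far.

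GOMSP is a one-score method. Its discounted, windowed and periodically restarted variants are one-score methods too.

### D. Feasible Sets

We attach a number $\rho$ to three families of sets.

1. For polytopes, and for convex bodies with $C^2$ boundary of everywhere positive curvature, such as balls, $\rho=1/2$.
2. For the real spectrahedra $\mathcal S_m=\{M\in\mathbb R^{m\times m}:M\succeq0,\ \operatorname{tr}M\le1\}$ with $m\ge2$, $\rho=1/4$.
3. For $\mathcal C_q=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^2:\|\bar x\|_q\le x_0\le1\}$ with $1<q\le2$, $\rho=(q-1)/(2q)$.

Setting $q=\infty$ in the first family and $q=2$ in the second, we always have $2\rho=1-1/q$.

### E. Performance Measure and Our Goal

Let $x_t^*$ minimize $f_t$ over $\mathcal Q_t$, and put
$$\mathrm{Reg}_T=\sum_t\big(f_t(X_t)-f_t(x^*_t)\big),\qquad h\text{-CFit}_T=\sum_tc_t(X_t).\tag1$$
Let $\mathcal R_k(T,V)$ be the infimum, over $k$-score methods, of the largest $\mathbb E\,\mathrm{Reg}_T$ on instances that satisfy Assumptions 1–2 and admit a path $(x_t^*)$ of length at most $V$. Define
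$$s_j=\sum_{i=0}^{j-1}\rho^i,\qquad\alpha=\frac2{2+s_k},\qquad A=(T/V)^\alpha.\tag2$$
Then $s_k\le2$, and $VA=TA^{-s_k/2}=V^{1-\alpha}T^\alpha$.

**Theorem 1.** *Let $\mathcal X$ belong to one of the three families. There is $C=C(\mathcal X)$ such that, for all $k\ge1$ and $C\le V\le T$,*
$$(Ck\ln T)^{-27}\,V^{1-\alpha}T^\alpha\ \le\ \mathcal R_k(T,V)\ \le\ (C\ln T)^{k+2}\,V^{1-\alpha}T^\alpha .$$
*The method attaining the upper bound has $\mathbb E[h\text{-CFit}_T]$ within the same bound. The lower bound with $\rho=1/2$ holds on every compact convex set with more than one point.*

Theorem 9 proves the upper bound, and Theorem 13 proves the lower bound.

## III. Algorithm Design

### A. Primal Variable Update – Nested Mirror Maps

For $0\le j\le k$, let $W_j$ be the largest power of two not exceeding $A^{s_j}$. Thus $W_0=1$. Since $s_j=1+\rho s_{j-1}$,
$$W_j\le2AW_{j-1}^\rho,\qquad W_k\le T,\qquad T/\sqrt{W_k}\le\sqrt2\,VA.\tag3$$
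Cut $[T]$ into consecutive *level-$j$ blocks* of length $W_j$, the last of which may be shorter. A level-$j$ block has at most $n_j=W_j/W_{j-1}$ *children* of level $j-1$.

For $0\le n\le n_j$, let $\psi_{j,n}$ be the convex conjugate of
$$\theta\mapsto T^{-1}e^{-2\eta_j^2n}\cosh(\eta_j\|\theta\|),\qquad\eta_j=1/(2\sqrt{n_j}).$$
Put $B=C\ln T$ with $C$ large, and $\lambda_j=B^j\sqrt{W_j}$.

The method processes vectors $y_t$, defined below. At time $t$, suppose that $n$ children of the current level-$j$ block are complete, and let $Y_t^j$ be the sum of $y_\tau$ over these children. Starting from a fixed point $X^{k+1}_t\in\mathcal X$, compute for $j=k,\dots,1$
$$X_t^j=\arg\max_{x\in\mathcal X}\ \langle Y^j_t,x\rangle-\lambda_{j-1}\psi_{j,n}(x-X_t^{j+1}),\tag4$$
and play $X_t=X_t^1$. The point $X^{j+1}_t$ is constant on each level-$j$ block. We call it the *base* of that block.

### B. Dual Variable Update

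Let $G=1+\sqrt{\ln(2T^3)}$ and $R=GR_0$, with $R_0$ as in Corollary 8. Set
$$\Lambda_t=\exp\Big(\frac1{2R}\sum_{\tau\le t}c_\tau(X_\tau)\Big),\qquad y_t=-\frac{\hat v_t+\Lambda_t\nabla c_t(X_t)}{G(1+\Lambda_t)}.\tag5$$
Equations (4) and (5) define a $k$-score method.

## IV. Performance Analysis

In Subsections A and B, the $y_t$ are arbitrary vectors of norm at most $1$.

### A. Block Analysis

The first lemma is proved in Appendix A.

**Lemma 2.** *Write $\psi_n=\psi_{j,n}$, and let $\|w\|,\|w'\|\le D_{\mathcal X}$. Then:*

1. $-1/T\le\psi_n(w)\le B\sqrt{n_j}\,\|w\|$.
2. $\psi_{n+1}(w')\ge\psi_n(w)+\langle\nabla\psi_n(w),w'-w\rangle+\|w'-w\|$ *for* $n<n_j$.
3. $\nabla^2\psi_n(w)$ *is positive definite, with condition number at most* $B$.

Fix a level-$j$ block $I$ with $j\ge1$, base $b$ and children $I_1,I_2,\dots$. Put $G_n=\sum_{t\in I_n}y_t$ and
$$O_n(x)=\langle G_1+\dots+G_n,x\rangle-\lambda_{j-1}\psi_n(x-b).$$
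Let $x_n$ maximize $O_n$ over $\mathcal X$. By (4), the base of $I_n$ is $x_{n-1}$.

**Lemma 3.** *Let $\mathcal X'\subset\mathcal X$ be nonempty, closed and convex, and let $x'_n$ maximize $O_n$ over $\mathcal X'$. For every $x\in\mathcal X'$,*
$$\sum_{n\ge1}\Big(\langle G_n,x-x'_n\rangle+\lambda_{j-1}\|x'_n-x'_{n-1}\|\Big)\le\lambda_j\|x-b\|+\lambda_{j-1}/T .$$

*Proof.* Lemma 2(2) and the first-order optimality of $x'_{n-1}$ give
$$O_n(x_n')\le O_{n-1}(x'_{n-1})+\langle G_n,x'_n\rangle-\lambda_{j-1}\|x'_n-x'_{n-1}\|.$$
Sum over $n$. By Lemma 2(1), the initial value is at most $\lambda_{j-1}/T$. The final value is at least the objective at $x$, hence at least $\langle\sum_nG_n,x\rangle-\lambda_j\|x-b\|$. ∎

Let $E_0=0$ and $E_j=n_jE_{j-1}+\lambda_{j-1}/T$. Induction gives $E_j\le jB^jW_j/T\le kB^k$.

**Lemma 4.** *For every level-$j$ block $I$ with base $b$, and every $x\in\mathcal X$,*
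$$\sum_{t\in I}\langle y_t,x-X_t\rangle\le\lambda_j\|x-b\|+E_j .$$

*Proof.* For $j=0$ the action is $b$, and the claim is the Cauchy–Schwarz inequality. For $j\ge1$, apply the induction hypothesis on $I_n$ with comparator $x_n$. Then add Lemma 3 with $\mathcal X'=\mathcal X$. ∎

### B. Dynamic Regret Bound

Passing to moving comparators requires one of two geometric properties.

**Definition 2.** The set $\mathcal X$ is *tame* if the following holds for all $x\in\mathcal X$ and $p\ge0$. Every finite sum of normal vectors at points within distance $p$ of $x$ is normal at some point within distance $Cp$ of $x$.

**Definition 3.** A closed convex cone $K$ has *order $q$* if for every $u\in K$, $p>0$ and $\eta\in(0,1]$ there is $\bar u\in K$ with
$$\|u-\bar u\|\le Cp\eta^{-1/q},\qquad\operatorname{dist}(u'-\bar u,K)\le Cp\eta^{1-1/q}$$
for all $u'\in K$ such that $\|u'-u\|\le p$.

**Proposition 5.** *The sets of the first family are tame. For the other two families, $K=\{(r,rx):r\ge0,\ x\in\mathcal X\}$ has order $q$.*

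The proof is in Appendix B.

**Lemma 6.** *Let $\mathcal X$ be tame and $\rho=1/2$. Let $I$ be a level-$j$ block with base $b$. Every path $(z_t)_{t\in I}$ in $\mathcal X$, with first point $z$ and length $p$, satisfies*
$$\sum_{t\in I}\langle y_t,z_t-X_t\rangle\le\lambda_j\|z-b\|+E_j+\beta_jp,$$
*where $\beta_0=0$ and $\beta_j=\beta_{j-1}+CB^jA$.*

*Proof.* By working in the affine hull, we may assume that $\mathcal X$ has interior points. The case $j=0$ is Lemma 4. For $j\ge1$, consider the admissible starting points of translates of the path:
$$\mathcal X'=\{x:\ x+z_t-z\in\mathcal X\ \text{ for all }t\in I\}.$$
We have $z\in\mathcal X'\subset\mathcal X$. Let $x'_n$ be as in Lemma 3. We first show that
$$\|x'_n-x_n\|\le C\sqrt B\,p.\tag6$$

This is immediate if $p$ is at least the inradius of $\mathcal X$. Otherwise the translates of $\mathcal X$ that define $\mathcal X'$ have a common interior point. The normal cone of their intersection is then the sum of their normal cones [17, Cor. 23.8.1]. So $v'=\nabla O_n(x'_n)$ is a sum of normals of $\mathcal X$ at the points $x'_n+z_t-z$. By tameness, $v'$ is normal at a point $e$ with $\|e-x'_n\|\le Cp$.

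The vector $v=\nabla O_n(x_n)$ is normal at $x_n$, so $\langle v'-v,e-x_n\rangle\ge0$. Put $\Delta=x'_n-x_n$. Then $v'-v=-\lambda_{j-1}M\Delta$, where $M$ is an average of Hessians of $\psi_n$ and has condition number at most $B$. Hence
$$\langle M\Delta,\Delta\rangle\le\langle M\Delta,x'_n-e\rangle .$$
The Cauchy–Schwarz inequality for $M$ gives (6).

Now apply the induction hypothesis on $I_n$ to the path $z_t+x'_n-z$, which lies in $\mathcal X$. By (6), its first point is within $\|x'_n-x'_{n-1}\|+CBp$ of the base $x_{n-1}$. If $p_n$ is the length of the path on $I_n$, we obtain
$$\sum_{t\in I_n}\langle y_t,z_t-X_t\rangle\le\langle G_n,z-x'_n\rangle+\lambda_{j-1}\big(\|x'_n-x'_{n-1}\|+CBp\big)+E_{j-1}+\beta_{j-1}p_n .$$
Sum over $n$ and use Lemma 3 with $x=z$. The remaining term is
$$CBn_j\lambda_{j-1}p=CB^jW_jW_{j-1}^{-1/2}p,$$
which is at most $CB^jAp$ by (3). ∎

For the other two families, define the linear forms $\ell_t(r,x)=\langle y_t,x-rX_t\rangle$. They satisfy $|\ell_t(u)|\le C\|u\|$. With $L=CkB^k$, Lemma 4 shows that on every level-$j$ block $I$,
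$$\sum_{t\in I}\ell_t(u)\le L\sqrt{W_j}\,\|u\|\qquad(u\in K).\tag7$$

**Lemma 7.** *Let $K$ have order $q$. Every path $(u_t)_{t\in I}$ in $K$ of length $p$, on a level-$j$ block $I$, satisfies*
$$\sum_{t\in I}\ell_t(u_t)\le L\sqrt{W_j}\max_t\|u_t\|+\beta'_jp,$$
*where $\beta'_0=0$ and $\beta'_j=\beta'_{j-1}+CLA$.*

*Proof.* If $j=0$ or $p=0$, this is (7). Otherwise apply Definition 3 to the first point of the path, with $\eta=W_{j-1}^{-1/2}$. Let $u'_t$ be the projection of $u_t-\bar u$ onto $K$. The path $(u'_t)$ has length at most $p$, and
$$\|u'_t\|\le Cp\eta^{-1/q},\qquad\|u_t-\bar u-u'_t\|\le Cp\eta^{1-1/q}.$$
We bound the three parts of $u_t$ separately.

- By (7) and $\sqrt{W_j}\le W_j\eta$, the constant part $\bar u$ contributes at most $L\sqrt{W_j}\max_t\|u_t\|+CLW_j\eta^{1-1/q}p$.
- By induction on the children and $n_j\sqrt{W_{j-1}}=W_j\eta$, the part $u'_t$ contributes at most $CLW_j\eta^{1-1/q}p+\beta'_{j-1}p$.
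- The remainder contributes at most $CW_j\eta^{1-1/q}p$.

Finally, $W_j\eta^{1-1/q}=W_jW_{j-1}^{-\rho}\le2A$ by (3). ∎

**Corollary 8.** *On all three families there is $R_0=(C\ln T)^kVA$ such that every path in $\mathcal X$ of length at most $V$ satisfies*
$$\sum_{t=\tau}^T\langle y_t,z_t-X_t\rangle\le R_0\qquad\text{for all }\tau.$$

*Proof.* Use Lemma 6, or Lemma 7 with $u_t=(1,z_t)$. A level-$j$ block on which the path has length $p$ contributes at most $Ck^2B^k(\sqrt{W_j}+Ap)$.

The interval $[\tau,T]$ is a disjoint union of at most $n_{j+1}$ blocks of each level $j<k$ and at most $2T/W_k$ blocks of level $k$. By (3), $n_{j+1}\sqrt{W_j}\le2A$ and $2T/\sqrt{W_k}\le3VA$. Sum the contributions and absorb the powers of $k$ into $C^k$. ∎

### C. Constraint Violation Analysis

**Theorem 9.** *Let $\mathcal X$ belong to one of the three families, let Assumptions 1–2 hold, and let $(x^*_t)$ have length at most $V\in[1,T]$. Then the method (4)–(5) has both $\mathbb E\,\mathrm{Reg}_T$ and $\mathbb E[h\text{-CFit}_T]$ at most $(C\ln T)^{k+2}VA$.*

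*Proof.* Let $\mathcal E$ be the event that $\|\xi_{t+1}\|\le G-1$ for all $t$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le T^{-2}$. On $\mathcal E$ we have $\|y_t\|\le1$.

The sum $Z=\sum_t\langle\xi_{t+1},x^*_t-X_t\rangle$ has mean zero and $\mathbb EZ^2\le CT$. Convexity and $c_t(x_t^*)=0$ give
$$\mathrm{Reg}_T+\sum_t\Lambda_tc_t(X_t)\le G\sum_t(1+\Lambda_t)\langle y_t,x^*_t-X_t\rangle+Z.$$
The multipliers are nondecreasing. On $\mathcal E$, summation by parts and Corollary 8 therefore bound the right side by $R(1+\Lambda_T)+Z$.

Convexity of the exponential gives $\Lambda_tc_t(X_t)\ge2R(\Lambda_t-\Lambda_{t-1})$, where $\Lambda_0=1$. Hence, on $\mathcal E$,
$$\mathrm{Reg}_T+R\Lambda_T\le3R+Z.$$
On this event $|Z|\le CGT$ and $\mathrm{Reg}_T\ge-CT$. So $\Lambda_T\le CT$ and $h\text{-CFit}_T\le CR\ln T$.

Off $\mathcal E$, both quantities in (1) are at most $CT$. Moreover, $|\mathbb E[Z1_{\mathcal E}]|=|\mathbb E[Z1_{\mathcal E^c}]|\le C$. Taking expectations completes the proof. ∎

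## V. Lower Bound

The proof has two steps. First, $k$ scores cannot isolate a block at each of $k+1$ suitably separated time scales. Second, at a scale that they miss, we hide a sign which determines the minimizer. On a cone, the sign can be hidden for many consecutive blocks while the minimizer moves only slightly.

Fix a $k$-score method, and put $N=C_0k\ln T$ with $C_0=C_0(\mathcal X)$ large. All constraints will be constant and satisfied. Given the seed, the weights and maps are then deterministic.

Let $U_t\subset\mathbb R^T$ be the span of the $k$ weight vectors used at time $t$, padded with zeros. For $u\in\mathbb R^T$, write $u(I)=\sum_{\tau\in I}u_\tau$.

### A. A Scale That the Scores Miss

In this section a *scale* is a pair $(W_j,\varepsilon_j)$, unrelated to the parameters of Section III. Its level-$j$ blocks are again consecutive intervals of length $W_j$. For a finite list of scales, define
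$$\|u\|_{(j)}^2=\varepsilon_j^{-2}\|u\|^2+\sum_{i>j}\ \sum_{J\text{ of level }i}u(J)^2 .$$
A subspace $U$ is *$j$-blind* if $|u(I)|\le N^{-4}\|u\|_{(j)}$ for every $u\in U$ and every level-$j$ block $I$.

**Lemma 10.** *There is a list of at most $k+1$ scales with*
$$N^{-26}A^{-s_k/2}\le\varepsilon_j\le N^{-3},\qquad\varepsilon_j^{2\rho}W_j\ge N^{-4}A,\tag8$$
*such that every subspace of dimension at most $k$ is $j$-blind for some $j$.*

*Proof.* Define $k+1$ scales by
$$\varepsilon_1=N^{-3},\qquad W_j=\lceil A\varepsilon_j^{-2\rho}\rceil,\qquad\varepsilon_{j+1}=N^{-9}W_j^{-1/2}.$$
Then $\varepsilon_{j+1}^{-2}\le2N^{18}A(\varepsilon_j^{-2})^\rho$. Since $s_k\le2$, it follows that $\varepsilon_j^{-2}\le4N^{42}A^{s_k}$ for all $j\le k+1$. Note also that $\varepsilon_j\sqrt{W_j}>1$ implies $\varepsilon_{j+1}\le N^{-9}\varepsilon_j$.

Suppose that $\varepsilon_j\sqrt{W_j}\le1$ for some $j$, and take the first such $j$. Keep only the scale $(W_j,N^{-4}\varepsilon_j)$. It satisfies (8). Every subspace is blind for it, because $|u(I)|\le\sqrt{W_j}\|u\|\le\|u\|/\varepsilon_j$.

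Otherwise keep all $k+1$ scales. They satisfy (8), and
$$\varepsilon_j\sqrt{W_i}\le N^{-9(j-i)}\qquad(i<j).$$
Suppose that $U$ is blind at no level. For each $j$, choose $u_j\in U$ and a level-$j$ block $I_j$ with $u_j(I_j)=1$ and $\|u_j\|_{(j)}<N^4$. The matrix $M_{ij}=u_j(I_i)$ has unit diagonal, and
$$|M_{ij}|\le N^4\quad(i>j),\qquad|M_{ij}|\le\sqrt{W_i}\,\|u_j\|\le N^{4-9(j-i)}\quad(i<j).$$
For $N\ge64$, the similar matrix $(8N^4)^{j-i}M_{ij}$ has off-diagonal entries bounded by $8^{-|i-j|}$. It is strictly diagonally dominant and hence invertible. So $u_1,\dots,u_{k+1}$ are linearly independent, and $\dim U>k$. ∎

### B. The Hard Instances

Choose $j$ such that the expected number of rounds with $U_t$ $j$-blind is at least $T/(k+1)$. The expectation is over the seed. Call these rounds *blind*, and write
$$W=W_j,\qquad\varepsilon=\varepsilon_j,\qquad\bar\varepsilon=N^3\varepsilon\le1,\qquad n_*=\lceil\bar\varepsilon^{-1/q}\rceil.$$
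For a general set we take $q=\infty$, so that $n_*=1$.

Group the level-$j$ blocks into *stretches* of $n_*$ consecutive blocks. Let $C_1$ be a large constant, and assume $V\ge C_1$. Declare *active* the $\lfloor V/C_1\rfloor$ stretches with the most blind rounds in expectation, or all stretches if there are fewer. The expected number of blind active rounds is at least
$$\frac c{k+1}\min\{T,\ Vn_*W\}.\tag9$$

Draw the following independently:

- a uniform sign $\theta$ for each active stretch;
- a uniform label $i_n\in\{1,2,3\}$ and a variable $\omega_n\sim\mathcal N(0,N^{-2})$ for each active level-$j$ block $I_n$;
- an $\mathcal N(0,N^{-2})$ variable for each block of each level $i>j$.

Let $\nu_\tau$ be the sum of the variables of the last kind over the blocks containing $\tau$. The losses are $f_\tau(x)=\langle\mu_\tau,x\rangle$, and the noise is independent $\mathcal N(0,I/(4D))$. Below, $a>0$ is a small constant.

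**General sets.** Let $p_+,p_-$ be the endpoints of a diameter. Put $d=(p_--p_+)/D_{\mathcal X}$ and $x_0=\langle d,x-p_+\rangle/D_{\mathcal X}\in[0,1]$. Set
$$\mu_\tau=a\varepsilon(\theta+\nu_\tau)d$$
in active rounds. In the other rounds use the same formula with $\theta=1$.

**The cone $\mathcal C_q$.** Let $q'=q/(q-1)$, and choose $z>0$ with $\|(1,z)\|_{q'}=1+\bar\varepsilon$. Then $z\le C\bar\varepsilon^{1/q'}$. Put
$$d=(1,0,0),\qquad e_1=(1+\bar\varepsilon,1,z),\qquad e_2=(1+\bar\varepsilon,1,-z),\qquad e_3=(1,1,0).$$
With $\kappa=(\tfrac12,\tfrac12,-1)$, we have $\sum_i\kappa_ie_i=\bar\varepsilon d$.

By Hölder's inequality, $\langle e_i,x\rangle\ge0$ on $\mathcal C_q$. Equality holds exactly on the segment from $0$ to $p_i$, where
$$p_{1,2}=\big(1,\ -(1+\bar\varepsilon)^{1-q'}(1,\pm z^{q'-1})\big),\qquad p_3=(1,-1,0).$$
These three points lie within $C\bar\varepsilon^{1/q}$ of one another.

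In inactive rounds set $\mu_\tau=a\varepsilon(1+\nu_\tau)d$. In an active block $I_n$ set
$$\mu_\tau=a\big(1+\omega_n-3N^{-3}\theta\kappa_{i_n}\big)e_{i_n}+a\varepsilon(\theta+\nu_\tau)d.\tag{10}$$
The coefficient of $\theta$ in (10) is
$$a\big(\varepsilon d-3N^{-3}\kappa_{i_n}e_{i_n}\big)=aN^{-3}\sum_i\kappa_i\chi_n^ie_i,\qquad\chi^i_n=1-3\cdot1\{i_n=i\}.\tag{11}$$
It has mean zero over the label. This is why averaging over many blocks does not reveal $\theta$.

**The spectrahedron.** The linear map $\pi(M)=(M_{11}+M_{22},\,M_{11}-M_{22},\,2M_{12})$ sends $\mathcal S_m$ onto $\mathcal C_2$. It is a bijection on the matrices in $\mathcal S_m$ supported on the leading $2\times2$ block. Use the losses $\langle\mu_\tau,\pi(M)\rangle+a\sum_{i>2}M_{ii}$, with $\mu_\tau$ as for $\mathcal C_2$.

The last term is deterministic and forces every minimizer into that block. The arguments below apply with $e_i,d$ replaced by $\pi^{\mathsf T}e_i,\pi^{\mathsf T}d$, and with $x_0=M_{11}+M_{22}$.

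**Admissibility.** Let $\mathcal G$ be the event that all $|\omega_n|\le1/4$ and all $|\nu_\tau|\le1/2$. Gaussian tail bounds give
$$\mathbb P(\mathcal G^c)\le4Te^{-N^2/(32k)}\le1/100.$$
On $\mathcal G$, the gradients have norm at most $1$ and the minimizers are unique:

- In inactive rounds, and when $\theta=1$, the minimizer is $p_+$, or the apex $0$ for the cone.
- When $\theta=-1$, it is $p_-$, or $p_{i_n}$ for the cone.

An active stretch therefore adds at most $2D_{\mathcal X}+Cn_*\bar\varepsilon^{1/q}\le C_1$ to the path length. The total length is at most $V$.

On $\mathcal G$, every round has nonnegative regret. An active round has regret at least $c\varepsilon\,\mathrm{err}_t$, where
$$\mathrm{err}_t=\begin{cases}(X_t)_0,&\theta=1,\\1-(X_t)_0,&\theta=-1.\end{cases}\tag{12}$$

### C. The Sign Cannot Be Recovered

Fix the seed and a blind active round $t$. Let $S$ index the blocks of its stretch. For $i=1,2,3$, put
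$$|u|_i^2=\|u\|^2+\sum_{n\in S:\,i_n=i}u(I_n)^2.$$

**Lemma 11.** *There is a set $H\subset S$, independent of the labels and with $|H|\le N^2$, such that with probability at least $1/2$ over the labels,*
$$\Big|\sum_{n\in S\setminus H}\chi^i_nu(I_n)\Big|\le16\sqrt k\,|u|_i\qquad\text{for all }u\in U_t\text{ and }i=1,2,3.$$

*Proof.* In orthonormal coordinates on $U_t$, write $u(I_n)=\langle a_n,u\rangle$. The blocks are disjoint, so $\sum_na_na_n^{\mathsf T}\preceq TI$.

Start with $H=\emptyset$, and let $\Sigma=I+\sum_{n\notin H}a_na_n^{\mathsf T}$. While some $n\notin H$ has $a_n^{\mathsf T}\Sigma^{-1}a_n>1/(100k)$, move it into $H$ and update $\Sigma$. Each move multiplies $\det\Sigma$ by at most $1-1/(100k)$. The determinant stays in $[1,(1+T)^k]$, so $|H|\le100k^2\ln(1+T)\le N^2$.

For $n\notin H$, put $b_n=\Sigma^{-1/2}a_n$. Then $\sum\|b_n\|^2\le k$ and $\sum\|b_n\|^4\le1/100$. For fixed $i$, the $\chi^i_n$ are independent with mean $0$ and variance $2$. By Markov's inequality, with probability at least $1-3(0.05+0.08)>1/2$, all three values of $i$ satisfy
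$$\Big\|\sum_{n\notin H}\chi^i_nb_n\Big\|^2\le40k,\qquad\Big\|\sum_{n\notin H}\chi_n^ib_nb_n^{\mathsf T}\Big\|_F\le\frac12 .$$
The second bound gives $\sum_{n\notin H}\chi^i_nu(I_n)^2\le\frac12u^{\mathsf T}\Sigma u$, and hence $u^{\mathsf T}\Sigma u\le6|u|_i^2$. The first bound then gives the claim, since $\sqrt{240}<16$. ∎

**Lemma 12.** *Given the seed, every blind active round satisfies $\mathbb E[\mathrm{err}_t1_{\mathcal G}]\ge1/10$.*

*Proof.* Condition on the signs of the other stretches and on all labels. In the cone case, assume that the labels satisfy Lemma 11. We do not condition on $\mathcal G$. Given $\theta$, the scores are then jointly Gaussian, with a covariance that does not depend on $\theta$.

Every linear functional of the scores has the form $\sum_\tau\langle\phi_\tau,\hat v_\tau\rangle$, where each coordinate sequence of $\phi$ lies in $U_t$. Let $\sigma$ be its standard deviation, and write its mean as a constant plus $\theta\delta$. We show that $|\delta|\le\sigma/2$.

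Put $u^0_\tau=\langle\phi_\tau,d\rangle$ and $u^i_\tau=\langle\phi_\tau,e_i\rangle$. These sequences lie in $U_t$. The gradient noise, the variables making up $\nu$, and the $\omega_n$ are independent. Adding their variances gives
$$\varepsilon\|u^0\|_{(j)}\le CN\sigma,\qquad|u^i|_i\le CN\sigma,\tag{13}$$
where the second bound concerns the cone case.

For a general set, the stretch is a single block $I$. Blindness and (13) give
$$|\delta|=a\varepsilon|u^0(I)|\le CN^{-3}\sigma.$$

For the cone, use the left side of (11) on $H$ and its right side off $H$:
$$\frac\delta a=\sum_{n\in H}\varepsilon u^0(I_n)-3N^{-3}\sum_{n\in H}\kappa_{i_n}u^{i_n}(I_n)+N^{-3}\sum_i\kappa_i\sum_{n\in S\setminus H}\chi^i_nu^i(I_n).$$
Bound the three terms by blindness, the Cauchy–Schwarz inequality and Lemma 11, respectively. With (13), this yields
$$\frac{|\delta|}a\le N^{-2}\varepsilon\|u^0\|_{(j)}+\big(3N^{-2}+16\sqrt kN^{-3}\big)\sum_i|u^i|_i\le\frac{C\sigma}N .$$

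For large $C_0$, we thus have $|\delta|\le\sigma/2$ for every linear functional. The two Gaussian laws are then at Mahalanobis distance at most $1$, and at total variation distance at most $1/2$. Since $(X_t)_0\in[0,1]$ is a function of the scores, (12) has conditional expectation at least $1/4$.

The labels are suitable with probability at least $1/2$. Therefore $\mathbb E[\mathrm{err}_t1_{\mathcal G}]\ge1/8-1/100\ge1/10$. ∎

**Theorem 13.** *Let $\mathcal X$ be $\mathcal C_q$ or $\mathcal S_m$ with its value of $\rho$, or any compact convex set with more than one point and $\rho=1/2$. Let $C_1\le V\le T$. Every $k$-score method has*
$$\mathbb E\,\mathrm{Reg}_T\ge(C_0k\ln T)^{-27}V^{1-\alpha}T^\alpha$$
*on some instance with linear losses, constant satisfied constraints, independent Gaussian noise, and unique minimizers of path length at most $V$.*

*Proof.* By (9), (12) and Lemma 12,
$$\mathbb E[\mathrm{Reg}_T1_{\mathcal G}]\ge\frac c{k+1}\min\{\varepsilon T,\ V\varepsilon n_*W\}.$$
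By (8), we have $\varepsilon T\ge N^{-26}VA$ and $\varepsilon n_*W\ge N^{-3}\varepsilon^{2\rho}W\ge N^{-7}A$. Also $c/(k+1)\ge1/N$ for large $C_0$. So the expectation is at least $N^{-27}VA$.

The loss sequence is independent of the seed and the noise. Some realization of it in $\mathcal G$ therefore has at least this expected regret. ∎

## VI. Discussions on the Exponents and Assumptions

**a) The number of scores.**

**Corollary 14.** *Let $V$ be a sufficiently large constant, and let $T\to\infty$.*

1. *On the first family, regret $\sqrt T(\ln T)^{O(\ln\ln T)}$ is attained with $\lceil\log_2\ln T\rceil$ scores. It requires $(1-o(1))\log_2\ln T$ scores.*
2. *On $\mathcal S_m$, the minimax regret is $T^{3/5+o(1)}$ whenever $k\to\infty$ and $k=T^{o(1)}$. Regret $T^{1/2+o(1)}$ requires $k\ge T^{\Omega(1)}$.*

*Proof.* For $\rho=1/2$, we have $2^{-k-2}\le\alpha-1/2\le2^{-k-1}$. For $\rho=1/4$, we have $0<\alpha-3/5=O(4^{-k})$. Apply Theorem 1, using at most $\lceil\log_2\ln T\rceil$ of the scores in the upper bound. ∎

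Curvature alone does not cause the barrier, since a ball has the same exponents as a polytope. The cone over a disc differs because it is not tame. Nonzero normals along two distinct, nearby boundary rays sum to a vector that is normal only at the apex.

**b) The guarantee stated for GOMSP.** With $k=1$ and constant $V$, Theorem 13 rules out the $O((1+V)\sqrt T)$ bound of [1, Corollary 8] for every regularizer and step size.

The error is in [1, Lemma 5], whose proof uses $y=\nabla\psi(\Phi(y))$. When $\Phi(y)$ is on the boundary, the two sides differ by a normal vector of arbitrary size.

The example of [4] shows the effect directly. Take $\mathcal X=[0,1]$, $\psi(x)=x^2/2$, initial score $0$ and no noise. Let $f_t(x)=x$ in the first half of an even horizon, and $f_t(x)=-x$ in the second half. GOMSP always plays $0$ and has regret $T/2$, although $V=1$.

**c) Scope.** The lower bound needs gradient noise, and scalar weights that do not depend on the loss feedback. It does not cover projected gradient descent, pruning, clipping or accumulators of squared gradients.

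The upper bound assumes sub-Gaussian noise, which is stronger than the second-moment condition of [1]. We do not claim that its violation bound is optimal. The constants depend on $\mathcal X$, including its dimension, and the logarithmic powers are not optimized. Determining the exponent of an arbitrary convex body remains open.

## Appendix

### A. Missing Proofs in Section IV

*Proof of Lemma 2.* Write $\eta=\eta_j\le1/2$, $a_n=T^{-1}e^{-2\eta^2n}\in[e^{-1/2}/T,1/T]$ and $F(\theta)=\cosh(\eta\|\theta\|)$. The gradient $\nabla\psi_n(w)$ points along $w$. Its norm is $\eta^{-1}\operatorname{arsinh}r$, where $r=\|w\|/(a_n\eta)\le CT^{3/2}$.

For (1), note that $-a_n\le\psi_n(w)\le\|w\|\,\|\nabla\psi_n(w)\|$.

For (3), the ratio of the tangential to the radial eigenvalue of the Hessian is $\sqrt{1+r^2}\operatorname{arsinh}(r)/r$. This lies between $1$ and $1+\operatorname{arsinh}r\le B$.

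For (2), let $\|g\|\le1$. We have $\nabla^2F\preceq\eta^2FI$ and $\|\nabla F\|\le F/2$. Also $F\le2F(\theta)$ on the segment from $\theta$ to $\theta+g$. Hence
$$F(\theta+g)\le(1+\eta^2)F(\theta)+\langle\nabla F(\theta),g\rangle\le e^{2\eta^2}\big(F(\theta)+\langle\nabla F(\theta),g\rangle\big).$$
Take $\theta=\nabla\psi_n(w)$, so that $a_n\nabla F(\theta)=w$ and $a_nF(\theta)=\langle\theta,w\rangle-\psi_n(w)$. Then
$$\psi_{n+1}(w')\ge\langle\theta+g,w'\rangle-a_{n+1}F(\theta+g)\ge\psi_n(w)+\langle\theta+g,w'-w\rangle .$$
Maximize over $g$. ∎

### B. Properties of the Feasible Sets

*Proof of Proposition 5.* Every vector is normal somewhere on $\mathcal X$. It therefore suffices to verify tameness for small $p$.

*Polytopes.* Fix a finite description of $\mathcal X$ by inequalities. Those that are tight at some point within distance $p$ of $x$ have slack at most $Cp$ at $x$. For small $p$ they are simultaneously tight on a nonempty face, by compactness and because there are finitely many sets of inequalities.

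Hoffman's bound [18] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. So this face has a point within $Cp$ of $x$. All the given normals, and hence their sum, are normal at that point.

*Positive curvature.* The map from boundary points to unit normals is bi-Lipschitz. The directions of the nonzero given normals thus lie in a spherical cap of radius $Cp$ around one of them. For small $p$, this cap generates a pointed convex cone, so the direction of the sum lies in the cap too. Apply the inverse map.

*Reduction for the other families.* The cone $K$ is linearly isomorphic to $K_0\times\mathbb R_+$, where $K_0$ is the positive semidefinite cone or $\{(x_0,\bar x):\|\bar x\|_q\le x_0\}$. Having order $q$ is preserved by changes of norm, linear isomorphisms and products. For $\mathbb R_+$, take $\bar u=[u-p]_+$. It remains to treat $K_0$.

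*The positive semidefinite cone.* Put $\lambda=2p\eta^{-1/2}$. Let $P=\lambda u(\lambda I+u)^{-1}$, the parallel sum [19] of $u$ and $\lambda I$, and let $\bar u=u-P\succeq0$. Then $\|u-\bar u\|_F\le\sqrt m\,\lambda$.

Let $u'=u+\Delta\succeq0$ with $\|\Delta\|_F\le p\le\lambda/2$. For a vector $x$, put $x_1=\lambda(\lambda I+u)^{-1}x$ and $x_2=x-x_1$. Then $\langle x,Px\rangle=\langle x_1,ux_1\rangle+\lambda\|x_2\|^2$, and
$$\langle x,(P+\Delta)x\rangle=\langle x_1,u'x_1\rangle+\lambda\|x_2\|^2+2\langle\Delta x,x_2\rangle-\langle x_2,\Delta x_2\rangle\ge-\frac2\lambda\|\Delta x\|^2 .$$
Thus $u'-\bar u+2\Delta^2/\lambda\succeq0$. The required distance is at most $2p^2/\lambda=p\eta^{1/2}$.

*The $\ell_q$ cone.* Use the norm $|x_0|+\|\bar x\|_q$, and put $\lambda=p\eta^{-1/q}$. Write $u=\sigma(1,0)+r(1,e)$ with $\sigma,r\ge0$ and $\|e\|_q=1$. Take
$$\bar u=[\sigma-p]_+(1,0)+[r-\lambda]_+(1,e),$$
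so that $\|u-\bar u\|\le3\lambda$. Let $u'=u+(\delta,\Delta)\in K_0$ with $|\delta|+\|\Delta\|_q\le p$.

If $\sigma\ge p$, the triangle inequality gives $u'-\bar u\in K_0$. If $\sigma<p$ and $r\le\lambda$, then $\bar u=0$ and the same holds.

In the remaining case, $u'-\bar u=(\sigma+\lambda+\delta,\ \lambda e+\Delta)$. Let $J$ be the gradient of $\|\cdot\|_q$ at $e$. Since $u'\in K_0$, convexity gives $\sigma+\delta\ge\langle J,\Delta\rangle$.

The derivative of $|\cdot|^q$ is $(q-1)$-Hölder, so
$$\|e+\Delta/\lambda\|_q^q\le1+q\langle J,\Delta\rangle/\lambda+C(p/\lambda)^q.$$
Using $t\le1+(t^q-1)/q$ for $t\ge0$, we obtain
$$\|\lambda e+\Delta\|_q\le\lambda+\langle J,\Delta\rangle+Cp^q\lambda^{1-q}.$$
Hence $\operatorname{dist}(u'-\bar u,K_0)\le Cp^q\lambda^{1-q}=Cp\eta^{1-1/q}$. ∎
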